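\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{The Price of First-Order Tracking:\\ Long-Memory Momentum Is Minimax Optimal under Random-Walk Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a first-order method can track the minimizer of an ill-conditioned least-squares risk when that minimizer follows a random walk. The benchmark is the Kalman filter, which knows the Hessian. With condition number $\kappa$ and slow drift, optimally tuned SGD, Heavy-Ball and Nesterov all lose a factor of order $\kappa^{1/4}$ against it. We show that a momentum method with $O(\log\kappa)$ buffers loses only $O(\log\kappa)$, in every direction, although most of its weight lies on very old gradients. We then prove that in high dimension every first-order algorithm loses $\Omega(\log\kappa)$, including randomized, adaptive and restarted ones. For methods with constant coefficients we find the whole trade-off with memory. The optimal loss with $n\le\frac14\log\kappa$ stored vectors is of order $n\kappa^{1/(4n)}$, and with any number of vectors it is $(1+o(1))\log\kappa/(2\pi^2)$. The constant comes from a conservation law: the statistical efficiency of such a method, integrated over log-curvature, is at most $2\pi^2$.
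\end{abstract}

\section{Introduction}
Consider a learner who sees one stochastic gradient per round and must stay close to the minimizers of a changing sequence of strongly convex risks,
\begin{equation}\tag{Opt}
\theta_t^\star=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}G_t(\theta),\qquad t=1,2,\dots
\end{equation}
Sahu, Hogan and Wells \cite{SHW} asked when momentum helps in this task and when it hurts. Under a step size cap, their bounds for Heavy-Ball (HB) and Nesterov (NAG) deteriorate as the momentum parameter tends to one. In their experiments the minimizer is a random walk, and plain SGD usually wins, most clearly on ill-conditioned regression. They conjectured that the effect is general: heavy reliance on old gradients causes lag, and shorter memory or restarts can reduce the penalty but not remove it.

A random walk is the natural test of this conjecture, since it has no trend for momentum to extrapolate. For least squares we also know the best possible tracker, the Kalman filter. In a direction of curvature $\lambda$ it corrects errors at a rate proportional to $\sqrt\lambda$. SGD corrects them at a rate proportional to $\lambda$, so no step size suits all directions. The Kalman filter avoids this problem by using the inverse square root of the Hessian, which a first-order method does not have. This leads to our question:

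\begin{center}\itshape
How close to the Kalman filter can a method come using gradients alone,\\ and does it get there by forgetting old gradients or by keeping them?
\end{center}

\textbf{Our contributions.} The answer is a factor of order $\log\kappa$, and it is attained by keeping them.
\begin{enumerate}
\item \textbf{Long memory replaces preconditioning.} A momentum method with $O(d\log\kappa)$ storage and work per round has error covariance at most $O(\log\kappa)$ times the steady-state Kalman covariance, for every Hessian (Theorem~\ref{thm:upper}). Thus heavy weight on old gradients need not cause lag.
\item \textbf{A matching lower bound for all algorithms.} In high dimension no first-order algorithm does better, in tracking error or in dynamic regret (Theorem~\ref{thm:minimax}). So there is a penalty that restarts cannot remove, and its order is exactly $\log\kappa$.
\item \textbf{A conservation law and a memory hierarchy.} For constant coefficients we find the optimal loss for each amount of memory, and the sharp constant $1/(2\pi^2)$ (Theorems~\ref{thm:law} and~\ref{thm:memory}).
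\end{enumerate}

\begin{center}
\begin{tabular}{ll}
\toprule
Class of methods & Best worst-case ratio to the Kalman error (slow drift)\\
\midrule
SGD, HB, NAG with constant parameters & $\Theta(\kappa^{1/4})$\\
Constant coefficients, $n\le\frac14\log\kappa$ stored vectors & $\Theta(n\kappa^{1/(4n)})$\\
Constant coefficients, any number of vectors & $(1+o(1))\log\kappa/(2\pi^2)$\\
All first-order algorithms, high dimension & $\Theta(\log\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}
\subsubsection{Optimization under Drift}
Variation budgets are studied in \cite{BGZ}, finite-time tracking by SGD in \cite{CDH}, and noiseless tracking in \cite{MBD}. The analysis of \cite{SHW} has been extended to Adam \cite{Adam} and Shampoo \cite{Shampoo}. The latter work obtains a minimax rate under a path-variation budget. That rate depends on the curvature only through its lower bound, so it does not measure how well a method serves many curvatures at once. With small steps, a single momentum buffer is equivalent to SGD with a rescaled step \cite{YYS}. Momentum is known to help when successive increments of the minimizer are similar \cite{JZG}. Here the increments are independent, and the gain has a different source.

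\subsubsection{Adaptive Filtering}
The steady-state errors of LMS, recursive least squares and the Kalman filter under random-walk drift are classical, as is the gap between LMS and the Kalman filter \cite{LG,Sayed}. Filtered gradient updates have been designed to exploit a model of the drift dynamics \cite{LSA}. We know of no earlier determination of the best ratio to the Kalman error under gradient feedback with an unknown Hessian.

\subsubsection{Momentum with Several Time Scales}
Our algorithm is a particular tuning of aggregated momentum \cite{AggMo}. With one buffer it is quasi-hyperbolic momentum \cite{QHM}. The closest idea is that of Yarotsky \cite{Yar}, who approximates fractional-order memory by several buffers to accelerate SGD on stationary problems with power-law spectra. Fractional-order loops as a defense against an unknown gain go back to Bode \cite{Bode}. Trade-offs between speed and noise on stationary problems appear in \cite{MRJ,VSL}.

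Our lower bounds borrow three tools: Tannenbaum's conformal map for gain uncertainty \cite{Tan}, applied to optimization in \cite{UPS}; the condenser view of Zolotarev's approximation problem \cite{Gon}; and the reduction of adaptive algorithms to Krylov methods by rotation invariance \cite{Chewi}.

\section{Preliminaries}
\subsection{Notations}
We write $\|x\|_H^2=x^\top Hx$, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\subsection{Problem setup}
Let $G_t(\theta)=\frac12\|\theta-\theta_t^\star\|_H^2$, where $H$ is unknown, $\mu I\preceq H\preceq LI$, and $\kappa=L/\mu>1$. The minimizer starts at $\theta_0^\star=0$ and has increments $\Delta_t=\theta_t^\star-\theta_{t-1}^\star$. In round $t$ the learner plays $\theta_t$ and observes
\[
g_t=He_t+\xi_t,\qquad e_t=\theta_t-\theta_t^\star .
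\]
A \emph{first-order algorithm} chooses $\theta_t$ as any measurable function of $g_1,\dots,g_{t-1}$ and a random seed. It is scored at the point where it takes the gradient. For NAG this is the extrapolated point.

\begin{assumption}[Martingale drift and regression noise]\label{ass}
The sequence $\Delta_1,\xi_1,\Delta_2,\xi_2,\dots$ is a martingale difference sequence. The conditional covariance of $\Delta_t$ is at most $qI$, and that of $\xi_t$ is at most $\sigma^2H$.
\end{assumption}

In the \emph{Gaussian model} these vectors are independent Gaussians with exactly these covariances. This is least squares with a fixed design $X$, Hessian $H=X^\top X$, and responses drawn from $\mathcal N(X\theta_t^\star,\sigma^2I)$. Put
\[
\eps=\sqrt q/\sigma,\qquad k_\lambda=\eps\sqrt\lambda,\qquad P_\star=\sigma\sqrt q\,H^{-1/2}.
\]
If $H$ is known in the Gaussian model, the Kalman filter is optimal. Along an eigenvector with eigenvalue $\lambda$, its steady-state error variance $p$ solves $p^2=q(p+\sigma^2/\lambda)$. Its steady-state covariance therefore lies between $P_\star$ and $(1+k_L)P_\star$, and we use $P_\star$ as the benchmark. The filter remembers about $1/k_\lambda$ rounds in that direction. Slow drift means that $k_L$ is small.

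Let $\Pi_n$ be the class of \emph{constant-coefficient methods with $n$ stored vectors}. The vectors start at zero. In each round they are replaced by fixed scalar linear combinations of themselves and $g_t$, and $\theta_t$ is a fixed linear combination of them. The coefficients may depend on $\mu,L,q,\sigma$. SGD belongs to $\Pi_1$, while HB and NAG belong to $\Pi_2$. For such a method in the Gaussian model, and a unit eigenvector $v$ with eigenvalue $\lambda$, define
\[
R(\lambda)=\lim_{t\to\infty}\frac{\E(v^\top e_t)^2}{v^\top P_\star v}\in[1,\infty].
\]
We call $1/R(\lambda)$ the \emph{efficiency} of the method at curvature $\lambda$.

\section{Theoretical Results}
\subsection{Bounds in expectation}
We begin with the baseline, which quantifies the classical gap and agrees with \cite{SHW,YYS}. The proofs for this subsection are in Appendix~\ref{app:upper}.

\begin{proposition}[Classical momentum does not help]\label{prop:hb}
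If $k_L\le\kappa^{-1/4}$, then SGD, HB and NAG, with any step size $\gamma>0$ and any momentum $\beta\in[0,1)$, satisfy $\max\{R(\mu),R(L)\}\ge\frac14\kappa^{1/4}$.
\end{proposition}

Now fix $n\ge1$, and put $\rho=\kappa^{1/(4n)}$ and $a_j=k_\mu\rho^{2j-1}$ for $1\le j\le n$. Consider the following multiscale momentum method in $\Pi_n$, started from zero:
\begin{equation}\tag{MM}\label{mm}
\begin{aligned}
v_t^{(j)}&=(1-a_j)v_{t-1}^{(j)}+g_t\qquad(1\le j<n),\\
\theta_{t+1}&=\theta_t-\frac{\eps^2}{n}\Big(\frac{g_t}{a_n}+\sum_{j<n}v_t^{(j)}\Big).
\end{aligned}
\end{equation}

\begin{theorem}[Tracking error of multiscale momentum]\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $\rho k_L\le1/4$. Then for every $d$, $H$ and $t$, the method \eqref{mm} satisfies
\[
\E\,e_te_t^\top\preceq19\,n\kappa^{1/(4n)}\,P_\star .
\]
In particular, if $k_L\le1/11$ and $n=\lceil\frac14\log\kappa\rceil$, then $\E\,e_te_t^\top\preceq13(\log\kappa+4)P_\star$.
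\end{theorem}

The mechanism is as follows. Undamped momentum with step $\eps^2$ oscillates at frequency about $\eps\sqrt\lambda$, which is the rate at which the Kalman filter reacts. Inertia thus supplies the square root of the curvature. It remains to damp each direction in proportion to its own frequency. One buffer cannot do this, but a geometric family of buffers contains one near every frequency.

The method relies heavily on stale information. For large $\kappa$ and $n=\lceil\frac14\log\kappa\rceil$, more than half of its total weight lies in the slowest buffer. That buffer remembers of order $\sqrt\kappa$ times longer than the Kalman filter does in the sharpest direction.

The guarantee extends in three ways.

\begin{proposition}[Extensions]\label{prop:ext}
Run \eqref{mm} with $\rho\eps\sqrt L\le1/4$.
\begin{enumerate}
\item[(i)] \textbf{(Random covariates.)} Let the conditional covariance of $\xi_t$ be at most $(\sigma^2+\tau\|e_t\|_H^2)H$ instead. If $30\tau n\rho\tr(HP_\star)\le\sigma^2$, then $\E\,e_te_t^\top\preceq49n\rho P_\star$ for all $t$.
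\item[(ii)] \textbf{(Arbitrary drift.)} Keep the assumption on the noise, assume of the drift only that $\E\|\Delta_t\|^2\le\Delta^2$, and treat $\eps$ as a free parameter. Then
\[
\frac1T\sum_{t\le T}\E\,G_t(\theta_t)\le36(n\rho)^2\frac{\Delta^2}{\eps^2}+15n\rho\,\eps\sigma^2\tr H^{1/2}.
\]
\item[(iii)] \textbf{(Nonquadratic risks.)} Let $g_t=\nabla f(e_t)+\xi_t$, where $f$ is $\mu$-strongly convex and $L$-smooth and $\|\nabla f(e)-He\|=O(\|e\|^2)$. Suppose Assumption~\ref{ass} holds, and that $\xi_t$ and $\Delta_t/\sqrt q$ have uniformly bounded conditional fourth moments. As $q\to0$ with all else fixed, $\E\,e_te_t^\top\preceq(19n\rho+o(1))P_\star$ uniformly in $t$.
\end{enumerate}
\end{proposition}

Part (i) applies with $\tau=2$ to streaming regression with Gaussian covariates, the model simulated in \cite{SHW}. For small $\Delta$, part (ii) gives per-round regret $O\big((n\rho)^{4/3}(\Delta\sigma^2\tr H^{1/2})^{2/3}\big)$. Under the same assumption, SGD and HB can be forced to pay $\Omega\big((\Delta\sigma^2\tr H/\sqrt{\lambda_{\min}(H)})^{2/3}\big)$. Up to logarithms, this is larger by a factor $\kappa^{1/3}$ when $H=\operatorname{diag}(\mu,L)$.

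\subsection{Minimax bounds}
Could schedules, restarts or a learned preconditioner remove the remaining logarithm? For $\alpha\in\{0,1\}$, define the minimax ratio in the Gaussian model by
\[
\mathfrak M_T^{(\alpha)}=\sup_d\ \inf_{\text{first-order algorithms}}\ \sup_{\mu I\preceq H\preceq LI}\ \frac{\frac1T\sum_{t\le T}\E\,e_t^\top H^\alpha e_t}{\tr(H^\alpha P_\star)} .
\]
The case $\alpha=0$ is tracking error, and $\alpha=1$ is dynamic regret.

\begin{theorem}[The price of first-order tracking]\label{thm:minimax}
There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, $k_L\le1/11$, $T\ge1/k_\mu$ and $\alpha\in\{0,1\}$,
\[
c\log\kappa\ \le\ \mathfrak M_T^{(\alpha)}\ \le\ 13(\log\kappa+4).
\]
The lower bound holds in a dimension $d\lesssim T\sqrt\kappa\log^2\kappa$. It holds even if the algorithm knows $q$, $\sigma$ and the spectrum of $H$, and is told $G_t(\theta_t)$ and $\|e_t\|$ exactly after each round.
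\end{theorem}

The proof is in Appendix~\ref{app:minimax}. There is no restriction on step sizes, memory or computation. The bound therefore covers Adam, Shampoo, quasi-Newton updates, and restart rules driven by gradients or losses. The horizon need only equal the longest memory of the Kalman filter. As usual in first-order complexity, the dimension must be large: over a long enough horizon in fixed dimension, an algorithm could learn $H$.

\subsection{Memory and the sharp constant}
For constant coefficients the obstruction takes an exact form, which does not involve the dimension or the speed of the drift. The proofs are in Appendix~\ref{app:memory}.

\begin{theorem}[Conservation of efficiency]\label{thm:law}
For all $n,q,\sigma$, every method in $\Pi_n$ with $R<\infty$ on $[\mu,L]$ satisfies
\[
\int_\mu^L\frac1{R(\lambda)}\,\frac{d\lambda}\lambda\le2\pi^2 .
\]
\end{theorem}

For SGD with small steps, $R(\lambda)\approx\cosh(\frac12\log(\lambda/\lambda_0))$ for some $\lambda_0$, so its total efficiency over a wide range is about $2\pi$. Memory raises this total by at most a factor of about $\pi$. Its main use is to spread the efficiency evenly over the curvatures.

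\begin{theorem}[Memory hierarchy and sharp constant]\label{thm:memory}
Let $R_n^*=\inf_{\Pi_n}\sup_{\lambda\in[\mu,L]}R(\lambda)$.
\begin{enumerate}
\item[(i)] If $1\le n\le\frac14\log\kappa$, then $R_n^*\ge\frac1{115}n\kappa^{1/(4n)}$. Hence $R_n^*\asymp n\kappa^{1/(4n)}$ whenever also $\rho k_L\le1/4$.
\item[(ii)] For every $n$ we have $R_n^*\ge\log\kappa/(2\pi^2)$. Conversely, fix $\eta\in(0,1/4)$. If $\kappa$ is large enough and $k_L\le\kappa^{-\eta}$, then $R_n^*\le(1+O(\eta))\log\kappa/(2\pi^2)$ for some $n\lesssim\eta^{-1}\log\kappa$.
\end{enumerate}
\end{theorem}

By (i), a logarithmic ratio requires $\Omega(\log\kappa)$ vectors. At $n=2$ the optimal order is $\kappa^{1/8}$, so HB and NAG are polynomially suboptimal even among methods with the same storage. By (ii), the constant $2\pi^2$ in Theorem~\ref{thm:law} cannot be lowered.

\section{Conclusion}
Under random-walk drift, ignorance of the Hessian costs a first-order method a factor of order $\log\kappa$. SGD and classical momentum pay $\kappa^{1/4}$. Their weakness is that they use a single memory length. Adding longer memories closes the polynomial gap, and in high dimension no other use of the gradients improves the result by more than a constant.

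\paragraph{Future work and extensions.} We proved the constant $1/(2\pi^2)$ only for constant coefficients. Whether it is also the constant in Theorem~\ref{thm:minimax} is open. Our guarantee for nonquadratic risks is asymptotic, and all our results keep the shape of the risk fixed while its minimizer moves. It would be useful to know how fast the Hessian may change before long memory loses its advantage.

\begin{thebibliography}{99}\small
\bibitem{BGZ} O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research} 63, 2015.
\bibitem{Bode} H. W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem{CDH} J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR} 24, 2023.
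\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 2001.
\bibitem{Gon} A. A. Gonchar. Zolotarev problems connected with rational functions. \emph{Math. USSR-Sbornik} 7, 1969.
\bibitem{JZG} Y. Jin, X. Zheng, L. Guo. Momentum LMS theory beyond stationarity: stability, tracking, and regret. arXiv:2602.11995.
\bibitem{LSA} L. Lindbom, M. Sternad, A. Ahl\'en. Tracking of time-varying mobile radio channels I: the Wiener LMS algorithm. \emph{IEEE Trans. Communications} 49, 2001.
\bibitem{LG} L. Ljung, S. Gunnarsson. Adaptation and tracking in system identification: a survey. \emph{Automatica} 26, 1990.
\bibitem{AggMo} J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. \emph{ICLR}, 2019.
\bibitem{QHM} J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. \emph{ICLR}, 2019.
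\bibitem{MBD} L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.
\bibitem{MRJ} H. Mohammadi, M. Razaviyayn, M. Jovanovi\'c. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
\bibitem{SHW} S. Sahu, C. J. Hogan, M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.
\bibitem{Adam} S. Sahu, A. Sarkar, C. J. Hogan, M. T. Wells. Adapt or forget: provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269.
\bibitem{Shampoo} A. Sarkar, N. Mandal, M. T. Wells. Minimax optimality of Shampoo for nonstationary stochastic optimization. arXiv:2610.16923.
\bibitem{Sayed} A. H. Sayed. \emph{Fundamentals of Adaptive Filtering}. Wiley, 2003.
\bibitem{Tan} A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{Int. J. Control} 32, 1980.
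\bibitem{UPS} V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. \emph{Automatica} 155, 2023.
\bibitem{VSL} B. Van Scoy, L. Lessard. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.
\bibitem{Yar} D. Yarotsky. Corner gradient descent. arXiv:2504.12519.
\bibitem{YYS} K. Yuan, B. Ying, A. H. Sayed. On the influence of momentum acceleration on online learning. \emph{JMLR} 17, 2016.
\end{thebibliography}

\appendix
\part*{Appendix}
\section{Outline of proofs and transfer functions}
Appendix~\ref{app:upper} derives the upper bounds from the identity \eqref{sum} below. Appendix~\ref{app:minimax} proves a lower bound for all time-varying linear methods by applying Jensen's inequality to a determinant, and then reduces arbitrary algorithms to that case. Appendix~\ref{app:memory} proves the conservation law from \eqref{sum}, and obtains the hierarchy from a rational upper bound on the efficiency. Appendix~\ref{app:tech} contains two integral inequalities. Throughout, $\ell=\frac12\log\kappa$.

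Let $z$ be the forward shift. A method in $\Pi_n$ acts as $\theta=-C(z)g$, where $C$ is a real rational function of degree at most $n$ with $C(\infty)=0$. Fix $\lambda$ and write $k=k_\lambda$, $S=1/(1+\lambda C)$ and $Q=1-S$. Along an eigenvector with eigenvalue $\lambda$,
\begin{equation}\label{err}
e=-\frac z{z-1}S\,\Delta-\lambda^{-1}Q\,\xi .
\end{equation}
Let $A(\lambda)$ and $B(\lambda)$ be the sums of the squared coefficients of $zS/(z-1)$ and $Q$ as series in $z^{-1}$. Martingale differences are orthogonal, so
\begin{equation}\label{cov}
\E\,e_te_t^\top\preceq qA(H)+\sigma^2H^{-1}B(H),\qquad R(\lambda)=kA(\lambda)+B(\lambda)/k .
\end{equation}
Call $\lambda$ \emph{stable} if $R(\lambda)<\infty$. Equivalently, $S$ has no pole in $|z|\ge1$ and $S(1)=0$. On the circle $z=e^{i\vartheta}$, write $\nu=|z-1|=2|\sin(\vartheta/2)|$, and let $\avg\cdot$ be the mean over $\vartheta\in[-\pi,\pi]$. For stable $\lambda$, Parseval's identity gives $A=\avg{|S|^2/\nu^2}$ and $B=\avg{|Q|^2}$. Moreover,
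\begin{equation}\label{sum}
\avg{\cot(\vartheta/2)\Im S}=1 .
\end{equation}
Indeed, $S=1-\sum_{m\ge1}c_mz^{-m}$ with geometrically decaying $c_m$ that sum to one, and $\avg{\cot(\vartheta/2)\sin m\vartheta}=1$ for all $m\ge1$.

\section{Proofs of tracking error bounds in expectation}\label{app:upper}
\begin{lemma}[Sums of momentum buffers]\label{lem:buffers}
For finitely many $\gamma_j>0$ and $\beta_j\in[0,1)$, let
\[
C(z)=\frac1{z-1}\sum_j\frac{\gamma_jz}{z-\beta_j},\qquad h(\nu)=\sum_j\frac{\gamma_j(1-\beta_j)}{(1-\beta_j)^2+\beta_j\nu^2}.
\]
Then $\Im C=-h(\nu)\sin\vartheta/\nu^2$, and every $\lambda\in(0,2/\sum_j\gamma_j)$ is stable. For stable $\lambda$ and $0<\Omega<2$,
\begin{equation}\label{Abound}
\frac1{2\lambda h(0)}\le A\le\frac1{2\lambda h(\Omega)(1-\Omega^2/4)}+\frac{\sup_{\nu\ge\Omega}|S|^2}{\pi\Omega}.
\end{equation}
\end{lemma}
\begin{proof}
The formula for $\Im C$ follows from the identities
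\[
\frac z{(z-1)^2}=-\frac1{\nu^2},\qquad|z-\beta|^2=(1-\beta)^2+\beta\nu^2,\qquad\Im[(z-1)(\bar z-\beta)]=(1-\beta)\sin\vartheta .
\]
Consider the monic polynomial $(z-1)\prod_j(z-\beta_j)\cdot(1+\lambda C)$. For small $\lambda>0$ its roots lie near the $\beta_j$ and at $1-\lambda h(0)+O(\lambda^2)$, so they are inside the unit disc. No root reaches the circle while $\lambda\sum_j\gamma_j<2$. Indeed, $\Im C\ne0$ for $z\ne\pm1$, the polynomial is positive at $1$, and $C(-1)\ge-\frac12\sum_j\gamma_j$. This proves stability.

Since $\Im S=-\lambda|S|^2\Im C$, the identity \eqref{sum} becomes
\[
\avg{(1-\nu^2/4)\,h(\nu)\,|S|^2/\nu^2}=\frac1{2\lambda}.
\]
The weight $(1-\nu^2/4)h(\nu)$ is nonnegative and decreasing. This gives the lower bound, and it bounds the part of $A$ where $\nu\le\Omega$. For the rest, use $\avg{\nu^{-2}\mathbf 1\{\nu\ge\Omega\}}\le1/(\pi\Omega)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hb}}
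We may assume that $\mu$ and $L$ are stable. HB has $(z-1)C=\gamma z/(z-\beta)$, and NAG has $(z-1)C=\gamma+\gamma\beta z/(z-\beta)$. SGD is the case $\beta=0$. In each case $h(0)=\bar\gamma:=\gamma/(1-\beta)$, so $A\ge1/(2\bar\gamma\lambda)$.

Also $Q=b/p$, where $b$ is linear, $p$ is a monic quadratic, $b(1)=p(1)=\gamma\lambda$, and $1-p(0)\le1-\beta+\gamma\lambda$. The Yule--Walker equations give
\[
B=\frac1{2(1-p(0))}\Big(\frac{b(1)^2}{p(1)}+\frac{b(-1)^2}{p(-1)}\Big)\ge\frac{\gamma\lambda}{2(1-p(0))}\ge\tfrac14\min\{\bar\gamma\lambda,1\}.
\]
If $\bar\gamma L\ge1$, then $R(L)\ge1/(4k_L)\ge\kappa^{1/4}/4$. Otherwise $R(\mu)R(L)\ge\frac{k_\mu}{2\bar\gamma\mu}\cdot\frac{\bar\gamma L}{4k_L}=\sqrt\kappa/8$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The method has the form in Lemma~\ref{lem:buffers}, with $(\gamma_j,\beta_j)=(\eps^2/n,1-a_j)$ for $j<n$ and $(\gamma_n,\beta_n)=(\eps^2/(na_n),0)$. Fix $\lambda\in[\mu,L]$. Since $a_n=k_L/\rho$, we have $\lambda\gamma_n\le\rho k\le1/4$. Also $\lambda\sum_{j<n}\gamma_j\le k^2$, so $\lambda$ is stable. For $j<n$ we have $\beta_j\ge3/4$ and $|z-\beta_j|\ge\sqrt{\beta_j}\,\nu$. Hence
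\begin{equation}\label{loop}
\Big|\lambda C-\frac{\lambda\gamma_n}{z-1}\Big|\le\frac2{\sqrt3}\,\frac{k^2}{\nu^2}.
\end{equation}
As $\Re\frac1{z-1}=-\frac12$, for $\nu\ge2k$ we get $\Re(1+\lambda C)\ge1-\frac18-\frac1{2\sqrt3}>\frac12$, and so $|S|\le2$.

\paragraph{Bounding $A$.} Some $j\le n$ has $a_j/k\in[1/\rho,\rho]$. Keeping only that term of $h$ gives
\begin{equation}\label{hlow}
\lambda h(2k)\ge\frac{k^2}n\cdot\frac{a_j}{a_j^2+4k^2}\ge\frac k{5n\rho}.
\end{equation}
This includes $j=n$, since $1/a_n\ge a_n/(a_n^2+4k^2)$. Apply \eqref{Abound} with $\Omega=2k$, and again with $\Omega=1$ and $h\ge\gamma_n$:
\[
A\le\frac{8n\rho}{3k}+\frac2{\pi k}\le\frac{4n\rho}k,\qquad A\le\frac2{3\lambda\gamma_n}+\frac4\pi\le\frac1{\lambda\gamma_n}.
\]

\paragraph{Bounding $B$.} The arc $\nu\le k$ has normalized measure at most $k/2$, and on it $|Q|^2\le2+2k^2|S|^2/\nu^2$. For $\nu>k$, \eqref{loop} gives $|Q|^2=|\lambda C|^2|S|^2\le(2\lambda^2\gamma_n^2+3k^2)|S|^2/\nu^2$. Therefore
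\[
B\le k+(2\lambda^2\gamma_n^2+3k^2)A\le k+2\rho k+12n\rho k\le15n\rho k .
\]
Substituting in \eqref{cov} proves the first claim. For $n=\lceil\frac14\log\kappa\rceil$ we have $\rho\le e$, and the second claim follows from $4e<11$ and $19e/4<13$. \qed

\subsection{Proof of Proposition~\ref{prop:ext}}
\textbf{(i)} We use induction on $t$. If the bound holds at all times $s<t$, then $\tau\E\|e_s\|_H^2\le\frac{49}{30}\sigma^2$, so $\E\,\xi_s\xi_s^\top\preceq3\sigma^2H$. The error $e_t$ involves $\xi_s$ only for $s<t$. Thus \eqref{err} gives $\E\,e_te_t^\top\preceq(4+3\cdot15)n\rho P_\star$.

\textbf{(ii)} For $\nu\ge2k$ we have $|S|/\nu\le1/k$. For $\nu\le2k$, \eqref{hlow} gives
\[
\frac{|S|}\nu\le\frac1{\nu\lambda|\Im C|}=\frac1{\lambda h(\nu)\cos(\vartheta/2)}\le\frac{6n\rho}k .
\]
By Parseval's identity and causality, the drift term $e'$ of \eqref{err} satisfies $\sum_{t\le T}\|e_t'\|_H^2\le36(n\rho/\eps)^2\sum_{t\le T}\|\Delta_t\|^2$ on every sample path. The noise term $e''$ satisfies $\E\|e_t''\|_H^2\le\sigma^2\tr B(H)$. Now use $G_t(\theta_t)\le\|e_t'\|_H^2+\|e_t''\|_H^2$.

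For the comparison with SGD and HB, let the minimizer move at constant speed $\Delta$ along the flattest direction. The lag converges to $\Delta/(\bar\gamma\lambda_{\min})$. Since $p(0)=\beta$, we also have $B\ge\bar\gamma\lambda/2$. The limiting regret per round is thus at least $\Delta^2/(2\bar\gamma^2\lambda_{\min})+\bar\gamma\sigma^2\tr H/4$. Minimizing over $\bar\gamma$ gives the stated order.

\textbf{(iii)} Constants in this part may depend on everything except $q$ and $t$. Take $f(0)=0$. Put $u_t^{(j)}=\eps v_{t-1}^{(j)}$ and $x_t=(e_t,u_t^{(1)},\dots,u_t^{(n-1)})$. The numbers $\alpha_j=a_j/\eps$ do not depend on $q$, and
\[
x_{t+1}=x_t+\eps\,b(x_t)+O(\eps^2\|x_t\|)+\eps\zeta_t .
\]
Here $\zeta_t$ is conditionally centered with bounded fourth moment. The components of $b$ are $-\frac1n(\nabla f(e)/\alpha_n+\sum_ju^{(j)})$ and $\nabla f(e)-\alpha_ju^{(j)}$. The function $V=f(e)+\frac1{2n}\sum_j\|u^{(j)}\|^2$ is comparable to $\|x\|^2$, has a Lipschitz gradient, and satisfies
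\[
\nabla V^\top b=-\frac{\|\nabla f(e)\|^2}{n\alpha_n}-\frac1n\sum_j\alpha_j\|u^{(j)}\|^2\le-cV .
\]
We have $V(x+y)^2\le V^2+2V\nabla V^\top y+O(V\|y\|^2+\|y\|^4)$, with $V$ and $\nabla V$ evaluated at $x$. For small $\eps$ it follows that
\[
\E V_{t+1}^2\le(1-2c\eps+O(\eps^2))\E V_t^2+O(\eps^2\E V_t+\eps^4)\le(1-c\eps)\E V_t^2+O(\eps^3).
\]
So $\E V_t^2=O(\eps^2)$, and $r_t=\nabla f(e_t)-He_t$ has $L^2$ norm $O(\eps)$.

Let $\tilde x_t$ follow the recursion for $\frac12\|e\|_H^2$, driven by the same $\Delta_t$ and $\xi_t$. The difference $x_t-\tilde x_t$ follows the noiseless linear recursion with forcing $O(\eps\|r_t\|)$. By the same computation, that recursion contracts the norm $\sqrt V$ of the quadratic case by a factor $1-\Omega(\eps)$. Hence $\|x_t-\tilde x_t\|_{L^2}=O(\eps)$. Theorem~\ref{thm:upper} applies to $\tilde x_t$, and $P_\star$ is of order $\eps$, so the claim follows. \qed

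\section{Minimax lower bound for all first-order algorithms}\label{app:minimax}
The upper bound in Theorem~\ref{thm:minimax} is Theorem~\ref{thm:upper}. We prove the lower bound, taking $\ell$ larger than a suitable absolute constant.

\subsection{Time-varying linear methods}
Let $J$ be the $T\times T$ matrix with ones on and below the diagonal. For a real, strictly lower triangular $T\times T$ matrix $C$, put
\[
S_k=(I+k^2C)^{-1},\qquad Q_k=I-S_k,\qquad R_C(k)=\frac1T\Big(k\|S_kJ\|_F^2+\frac1k\|Q_k\|_F^2\Big).
\]
We use the grid $k_i=k_\mu e^{i/\ell}\in[k_\mu,k_L]$, for integers $0\le i\le\ell^2$.

\begin{lemma}[Determinant bound]\label{lem:det}
There is a probability vector $(p_i)$, depending only on $\kappa$, such that $\sum_ip_iR_C(k_i)\gtrsim\ell$ for every such $C$, whenever $k_L\le1$ and $T\ge1/k_\mu$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A test matrix.} The matrix $JJ^\top=(\min\{s,t\})$ has orthonormal eigenvectors $v_j$ and eigenvalues $s_j^2$, where
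\[
s_j=\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\ge\frac T{\pi j}.
\]
Let $\delta\in(0,1/2)$ be an absolute constant, to be fixed in Step 3. Define
\[
\mathcal I=\{j:k_\mu T\le j\le e^{\delta\ell}k_\mu T\},\qquad\Sigma=\sum_{j\in\mathcal I}\frac1j,\qquad K=\frac1\Sigma\sum_{j\in\mathcal I}\frac Tjv_jv_j^\top .
\]
Our hypotheses give $\mathcal I\subseteq\{1,\dots,T\}$ and $\Sigma\ge\delta\ell-\log2\ge\delta\ell/2\ge1$. Since $\tr K=T$ and $0\preceq k_\mu K\preceq I$,
\begin{equation}\label{gain}
\log\det(I+k_\mu K)\ge k_\mu T/2 .
\end{equation}
Fix $k\ge k_\mu$ and write $R=R_C(k)$. From $\|S_kJ\|_F^2=\sum_js_j^2\|S_kv_j\|^2$ we get
\begin{equation}\label{SK}
\|S_kK\|_F^2\le\frac{\pi^2TR}{k\Sigma^2}.
\end{equation}
To bound $\tr(S_kK)$, use $|v_j^\top S_kv_j|\le\|S_kv_j\|$ for $j\le kT$, and $|v_j^\top S_kv_j|\le1+\|Q_kv_j\|$ for $j>kT$. By Cauchy--Schwarz,
\[
\sum_{j\le kT}\frac Tj\|S_kv_j\|\le\pi\sqrt{kT}\,\|S_kJ\|_F\le\pi T\sqrt R,\qquad
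\sum_{j>kT}\frac Tj\|Q_kv_j\|\le\sqrt{\frac{2T}k}\,\|Q_k\|_F\le T\sqrt{2R}.
\]
The set $\mathcal I$ contains an index $j>kT$ only if $k<e^{\delta\ell}k_\mu$. Hence
\begin{equation}\label{trSK}
\frac1T|\tr(S_kK)|\le\mathbf 1\{k<e^{\delta\ell}k_\mu\}+\frac{5\sqrt R}\Sigma .
\end{equation}

\textbf{Step 2: A polynomial controlled by the tracking error.} Define
\[
F(w)=\det\big(I+k_\mu^2(1-w^2)C+k_\mu wK\big),\qquad w\in\mathbb C .
\]
Its value at $w=1$ does not depend on $C$ and is bounded below by \eqref{gain}. For $1+|w|^2\le\kappa$, let $k=k(w)$ be the largest grid point not exceeding $k_\mu\sqrt{1+|w|^2}$. Since $\det S_k=1$, multiplying the matrix on the left by $S_k$ gives
\[
F(w)=\det(I+X),\qquad X=\eta Q_k+k_\mu wS_kK,\qquad\eta=\frac{k_\mu^2(1-w^2)}{k^2}-1 .
\]
The identity $1-w^2=1+|w|^2-2w\Re w$ shows that $|\eta|\lesssim|\Re w|/(1+|w|)+1/\ell$. Applying $\log x\le x-1$ to the eigenvalues of $(I+X)(I+X)^*$ gives $\log|\det(I+X)|\le\Re\tr X+\frac12\|X\|_F^2$. Now $\tr Q_k=0$ and $S_kK$ is real, so
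\[
\log|F(w)|\le k_\mu\Re(w)\tr(S_kK)+|\eta|^2\|Q_k\|_F^2+k_\mu^2|w|^2\|S_kK\|_F^2 .
\]
Set
\[
\chi(w)=\frac{(\Re w)^2}{1+|w|}+\frac{1+|w|}{\ell^2},
\]
and note that $|\Re w|/\ell\le\chi(w)$. Insert \eqref{SK}, \eqref{trSK}, $\|Q_k\|_F^2\le TkR$ and $k\asymp k_\mu(1+|w|)$. We obtain
\begin{equation}\label{pointwise}
\frac{\log|F(w)|}{k_\mu T}\le|\Re w|\,\mathbf 1\{|w|\le2e^{\delta\ell}\}+c_\delta\,\chi(w)\big(1+R_C(k(w))\big),
\end{equation}
where $c_\delta$ depends only on $\delta$.

\textbf{Step 3: Averaging over a curve near the imaginary axis.} On $\Re\zeta>0$, using principal branches, define
\[
W(\zeta)=\zeta\,\frac{\log^2\big(1+\sqrt{e^\ell/\zeta}\,\big)}{\log^2(1+e^{\ell/2})}.
\]
Then $W(1)=1$. Since $|\log(1+x)|\le|x|$ for $\Re x\ge0$, we have $|W|\le4e^\ell/\ell^2$. In particular $1+|W|^2\le\kappa$. Let $\omega$ be a standard Cauchy variable and put $w=W(i\omega)$. Jensen's inequality for the bounded analytic function $F\circ W$ gives
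\begin{equation}\label{jensen}
\log|F(1)|\le\E\log|F(w)| .
\end{equation}
For $0<|\omega|\le e^\ell$, write $\log(1+\sqrt{e^\ell/(i\omega)})=x+iy$ and $\ell_\omega=\ell+\big|\log|\omega|\big|$. Then $|y|\le\pi/4$ and $0\le x\lesssim\ell_\omega$. Since $w=i\omega(x+iy)^2/\log^2(1+e^{\ell/2})$,
\[
|w|\lesssim\frac{|\omega|\ell_\omega^2}{\ell^2},\qquad|\Re w|\lesssim\frac{|\omega|\ell_\omega}{\ell^2},\qquad\frac{(\Re w)^2}{|w|}\lesssim\frac{|\omega|}{\ell^2}.
\]
The event $|\omega|>e^\ell$ has probability at most $e^{-\ell}$, and on it $\chi(w)\lesssim e^\ell/\ell^2$. Integrating against the Cauchy density therefore gives
\[
\E\chi(w)\lesssim1/\ell .
\]
Splitting instead at $|\omega|=e^{2\delta\ell}$ gives
\[
\E\big[|\Re w|\,\mathbf 1\{|w|\le2e^{\delta\ell}\}\big]\le c_0(\delta+1/\ell)+2e^{-\delta\ell},
\]
with $c_0$ independent of $\delta$. Fix $\delta$ so that $c_0\delta\le1/8$. For large $\ell$ the right side is at most $1/4$. Now \eqref{gain}, \eqref{pointwise} and \eqref{jensen} yield
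\[
\tfrac14\le c_\delta\,\E\big[\chi(w)\big(1+R_C(k(w))\big)\big].
\]
Take $p_i=\E[\chi(w)\mathbf 1\{k(w)=k_i\}]/\E\chi(w)$, which depends only on $\kappa$. Then $1+\sum_ip_iR_C(k_i)\gtrsim\ell$, and the lemma follows for large $\ell$.
\end{proof}

\subsection{From linear methods to arbitrary algorithms}
\textbf{Step 1: The hard instance.} Put $\lambda_i=k_i^2/\eps^2$ and $b_i=\sigma\sqrt q\,\lambda_i^{\alpha-1/2}$. Let $\Lambda$ be the diagonal matrix in which $\lambda_i$ has multiplicity
\[
d_i=\Big\lceil\frac Z{b_i}\Big(p_i+\frac1{\ell^2+1}\Big)\Big\rceil,\qquad Z=48T(\ell^2+1)\max_jb_j .
\]
Then $d_i\ge48T$, $d=\sum_id_i\lesssim T\ell^2\sqrt\kappa$, and $\sum_id_ib_i\le4Z$. Let $H=U\Lambda U^\top$, with $U$ a Haar orthogonal matrix. Since $\tr(H^\alpha P_\star)=\sum_id_ib_i$,
\begin{equation}\label{mult}
d_ib_i\ge\tfrac14p_i\tr(H^\alpha P_\star).
\end{equation}

\textbf{Step 2: New directions are random.} Write $\bar x=U^\top x$. The sequences $\bar\Delta$ and $\bar\xi$ are independent of $U$. Condition on them and on the seed. Given also $(\theta_s,\bar\theta_s,g_s,\bar g_s)_{s<t}$, the matrix $U$ is uniform among the orthogonal matrices that send each $\bar\theta_s$ to $\theta_s$ and each $\bar g_s$ to $g_s$.

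This follows by induction on $t$. These data determine all past losses and error norms, and hence $\theta_t$. Revealing $\bar\theta_t=U^\top\theta_t$ determines $\bar g_t=\Lambda(\bar\theta_t-\bar\theta_t^\star)+\bar\xi_t$, and we then reveal $g_t=U\bar g_t$. Each step conditions on the image or preimage of one known vector, which leaves $U$ uniform on the remaining possibilities.

Let $\mathcal V_t=\operatorname{span}(\bar\theta_s,\bar g_s:s<t)$. It follows that the component of $\bar\theta_t$ orthogonal to $\mathcal V_t$ has a length determined by the past and, if nonzero, a uniformly random direction. Multiply this direction by an independent chi variable with $d-\dim\mathcal V_t$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal V_t$. Call the result $\zeta_t$. If the component vanishes, draw $\zeta_t\sim\mathcal N(0,I)$ afresh. Then the $\zeta_t$ are independent standard Gaussian vectors, independent of $(\bar\Delta,\bar\xi)$, and $\bar\theta_t\in\mathcal V_t+\mathbb R\zeta_t$. By induction,
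\[
\bar\theta_t=-\eps^2\sum_{s<t}C_{ts}\,\bar g_s+\sum_{s\le t}D_{ts}\,\zeta_s
\]
for some random real matrices $C$ and $D$, with $C$ strictly lower triangular.

\textbf{Step 3: A bound that is uniform in the coefficients.} Restrict $\bar e_t$, $\bar\Delta_t/\sqrt q$, $\bar\xi_t/(\sigma\sqrt{\lambda_i})$ and $\zeta_t$ to the $i$th eigenspace. Stack them as the rows of $T\times d_i$ matrices $E_i,Y_i^1,Y_i^2,Y_i^3$. Solving the last display gives
\[
E_i=-\sqrt q\,S_{k_i}JY_i^1-\sigma\lambda_i^{-1/2}Q_{k_i}Y_i^2+S_{k_i}DY_i^3 .
\]
The matrices $Y_i^1,Y_i^2,Y_i^3$ together form a standard Gaussian $3T\times d_i$ matrix. By \cite[Theorem II.13]{DS}, its smallest singular value is at least $\sqrt{d_i}-\sqrt{3T}-r$ with probability at least $1-e^{-r^2/2}$. Take $r=\sqrt{d_i}/4$ and recall that $d_i\ge48T\ge48e^\ell$. With probability at least $1/2$, the smallest singular value is at least $\sqrt{d_i}/2$ for every $i$. On that event, whatever $C$ and $D$ are,
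\[
\sum_{t\le T}e_t^\top H^\alpha e_t=\sum_i\lambda_i^\alpha\|E_i\|_F^2\ge\sum_i\frac{\lambda_i^\alpha d_i}4\Big(q\|S_{k_i}J\|_F^2+\frac{\sigma^2}{\lambda_i}\|Q_{k_i}\|_F^2\Big)=\frac T4\sum_id_ib_iR_C(k_i).
\]
By \eqref{mult} and Lemma~\ref{lem:det}, this is $\gtrsim T\ell\tr(H^\alpha P_\star)$. The trace does not depend on $U$. Taking expectations and choosing a $U$ that is at least as bad as the average proves Theorem~\ref{thm:minimax}. \qed

\section{Proofs for constant-coefficient methods}\label{app:memory}
In the first two subsections, fix a method in $\Pi_n$ for which every $\lambda\in[\mu,L]$ is stable. After replacing $\lambda$ by $\eps^2\lambda$ and $C$ by $C/\eps^2$, we may assume $k=\sqrt\lambda$. We work with
\[
\bar R(\lambda)=\avg{\cos^2(\vartheta/2)\big(k|S|^2/\nu^2+|Q|^2/k\big)}\le R(\lambda).
\]

\subsection{Proof of Theorem~\ref{thm:law}}
We prove the bound with $\bar R$ in place of $R$. Put $\phi=1/C$, so that $S=\phi/(\phi+\lambda)$. For $0<\vartheta<\pi$, let $\omega=2\tan(\vartheta/2)$ and $c=\cos^2(\vartheta/2)$. Then $c/\nu^2=1/\omega^2$ and $d\omega=d\vartheta/c$. From $c\le1$ and \eqref{sum},
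\[
\bar R\ge\frac{\sqrt\lambda}\pi\int_0^\pi\frac{c\,(|\phi|^2+\lambda\omega^2)}{\omega^2|\phi+\lambda|^2}\,d\vartheta,\qquad1=\frac1\pi\int_0^\pi\frac{2\lambda\Im\phi}{\omega|\phi+\lambda|^2}\,d\vartheta .
\]
Cauchy--Schwarz gives
\begin{equation}\label{cs}
\frac1{\lambda\bar R(\lambda)}\le\frac4\pi\int_0^\infty\frac{\sqrt\lambda\,(\Im\phi)^2}{|\phi+\lambda|^2\,(|\phi|^2+\lambda\omega^2)}\,d\omega .
\end{equation}
By stability, $\phi$ omits $[-L,-\mu]$ on $|z|\ge1$, including at $z=\infty$. Hence
\begin{equation}\label{psi}
\psi=\sqrt{L\,\frac{\phi+\mu}{\phi+L}}
\end{equation}
is analytic there and has positive real part. For any $t\in[0,1]$,
\[
\frac1{|\phi|^2+\lambda\omega^2}\le\frac{t^2}{|\phi|^2}+\frac{(1-t)^2}{\lambda\omega^2}.
\]
By Lemma~\ref{lem:slit}, the integrand of \eqref{cs} therefore has integral over $\lambda\in[\mu,L]$ at most
\[
2\pi\Re\psi\,\min_t\Big(\frac{t^2}{|\psi|^2}+\frac{(1-t)^2}{\omega^2}\Big)=\frac{2\pi\Re\psi}{|\psi|^2+\omega^2}.
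\]
The variable $s=2(z-1)/(z+1)$ maps $|z|\ge1$ onto the closed right half-plane and sends $e^{i\vartheta}$ to $i\omega$. So Lemma~\ref{lem:pr} applies to $\psi$, and
\[
\int_\mu^L\frac{d\lambda}{\lambda\bar R(\lambda)}\le\frac4\pi\cdot2\pi\cdot\frac{\pi^2}4=2\pi^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:memory}(i)}
\textbf{Step 1: $1/\bar R$ is rational in $\sqrt\lambda$.} Write $C=M/N$ in lowest terms, with $N$ monic of degree $m\le n$. By stability, $N(1)=0$ and the monic polynomial $p=N+\lambda M$ has all its roots in the open unit disc. Let $b$ be a real polynomial of degree at most $m$ with $b(-1)=0$. We seek a real polynomial $x$ of degree at most $m$ such that
\[
2\Re(x\bar p)=|b|^2\quad\text{on }|z|=1 .
\]
Both sides are cosine polynomials of degree at most $m$. It therefore suffices to impose equality at $m+1$ fixed angles in $[0,\pi]$, which we choose to include $0$ and $\pi$. This linear system is nonsingular. Indeed, if $\Re(x/p)=0$ on the circle, then $x/p$ is an imaginary constant, because it is analytic on $|z|\ge1$ and at infinity. It is real at $z=1$, so it vanishes. For the solution, $\avg{|b/p|^2}=2\avg{\Re(x/p)}$ is twice the coefficient of $z^m$ in $x$.

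The equation at $\vartheta=\pi$ is equivalent to $x(-1)=0$, which does not involve $\lambda$. The equation at $\vartheta=0$ is $2\lambda M(1)x(1)=b(1)^2$. The other $m-1$ equations have coefficients affine in $\lambda$. By Cramer's rule,
\[
\avg{|b/p|^2}=\frac{U_b(\lambda)}{\lambda V(\lambda)},\qquad\deg U_b\le m-1,\quad\deg V\le m-1,
\]
with $V$ independent of $b$. For the degree of $U_b$, expand along the replaced column: its entry in the row $\vartheta=\pi$ is zero, so every contributing minor contains that constant row.

Take $b_1=(z+1)N/(2(z-1))$ and $b_2=(z+1)M/2$. Then $\bar R=(U_{b_1}+\lambda U_{b_2})/(\sqrt\lambda\,V)$. Put $R^*=\sup_{[\mu,L]}R$ and $\Phi(y)=R^*/\bar R(y^2)$ on $Y=[\sqrt\mu,\sqrt L]$. We have shown that $\Phi$ extends to an odd rational function of degree at most $2n$. Also $\Phi\ge1$ on $Y$, and the previous subsection gives
\begin{equation}\label{Phi}
\int_Y\Phi\,\frac{dy}y\le\pi^2R^* .
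\end{equation}

\textbf{Step 2: Such a function cannot be flat.} For $t\ge1$, let $Y_t=\{y\in Y:\Phi(y)\le t\}$ and $|Y_t|=\int_{Y_t}dy/y$. Let $\varrho(w)=1/|w|$ on the annulus $e^{-\pi/2}\le|w|\le te^{\pi/2}$, and $\varrho=0$ elsewhere. Every curve from $[1,t]$ to $[-t,-1]$ has $\varrho$-length at least $\pi$, since it either turns through an angle $\pi$ inside the annulus or leaves it and returns. For $y\in Y_t$, oddness implies that $\Phi$ maps each half of the circle $|\zeta|=y$ to such a curve. By Cauchy--Schwarz,
\[
\int_{|\zeta|=y}\varrho(\Phi)^2|\Phi'|^2\,|d\zeta|\ge2\pi/y .
\]
Integrate over $y\in Y_t$. Since $\Phi$ takes each value at most $2n$ times and $\iint\varrho^2=2\pi(\pi+\log t)$, we get $|Y_t|\le2n(\pi+\log t)$.

Now $|Y|=\ell=2n\log\rho$. Put $t_*=e^{-\pi}\rho$. If $t_*\ge1$, then
\[
\int_Y\Phi\,\frac{dy}y=\ell+\int_1^\infty(\ell-|Y_t|)\,dt\ge\ell+2n\int_1^{t_*}\log\frac{t_*}t\,dt=2n(t_*+\pi-1).
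\]
If $t_*<1$, the integral is at least $\ell\ge2n$. In both cases it is at least $2nt_*$. By \eqref{Phi}, $R^*\ge2e^{-\pi}\pi^{-2}n\rho\ge n\rho/115$. The matching upper bound is Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:memory}(ii)}
The lower bound is immediate from Theorem~\ref{thm:law}. For the upper bound, define on $[-\eta,1+\eta]$
\[
m(x)=\tan\Big(\frac\pi2\big[\eta+(1-2\eta)x\big]\Big),\qquad\text{so that}\quad m'=\frac\pi2(1-2\eta)(1+m^2).
\]
Use one buffer for each integer $j$ such that $x_j=j\eta/\ell$ lies in this interval. Set $1-\beta_j=k_\mu e^{\ell x_j}$, and define $\gamma_j>0$ by $\sum_{i\le j}\gamma_i=\eps^2m(x_j)^2$. Fix $\lambda\in[\mu,L]$, and write $k=k_\mu e^{\ell x}$ with $x\in[0,1]$. Put $m=m(x)$ and $\Omega=(1+\eta)mk$.

We let $\ell\to\infty$ with $\eta$ fixed. All estimates below are uniform in $x$. Since $k_L\le e^{-2\eta\ell}$, we have $\min_j\beta_j\to1$ and $\Omega\to0$, and $\lambda$ is stable by Lemma~\ref{lem:buffers}.

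For $\nu\ge\Omega$, the ratio $\Omega/|z-\beta_j|$ is at most $1+o(1)$ for all $j$, and it is $o(1)$ when $x_j\ge x+\ell^{-1/2}$. Hence
\[
|\lambda C|\le\frac{(1+o(1))k^2m^2}{\nu\Omega}\le\frac\Omega{(1+\eta)\nu}.
\]
So $|S|\le2/\eta$ and $|Q|\le\Omega/(\eta\nu)$ for $\nu\ge\Omega$. For $\nu<\Omega$, use $|Q|^2\le(1+\eta)\Omega^2|S|^2/\nu^2+1+1/\eta$. Together these give
\[
B\le(1+\eta)\Omega^2A+O_\eta(\Omega).
\]
When $|x_j-x|\le\ell^{-1/2}$, we have $\gamma_j=(1+o(1))\,2\eps^2mm'\eta/\ell$. Also $\eta\sum_{j\in\mathbb Z}\operatorname{sech}(j\eta+u)\ge\pi-\eta$ for every real $u$, by comparison with the integral. Therefore
\[
\lambda\Omega h(\Omega)\ge\frac\lambda2\sum_j\gamma_j\operatorname{sech}\Big(\log\frac{1-\beta_j}\Omega\Big)\ge(1-o(1))(\pi-\eta)\frac{k^2mm'}\ell .
\]
By \eqref{Abound}, $kA\le(1+o(1))(1+\eta)\ell/(2(\pi-\eta)m')$. Finally,
\[
R(\lambda)\le(1+\eta)^3(1+m^2)\,kA+O_\eta(1)\le\frac{(1+o(1))(1+\eta)^4\,\ell}{\pi(\pi-\eta)(1-2\eta)}=(1+O(\eta))\frac{\log\kappa}{2\pi^2}.
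\]
This completes the proof. \qed

\section{Technical Lemmas}\label{app:tech}
\begin{lemma}\label{lem:slit}
For $\phi\in\mathbb C\setminus[-L,-\mu]$ with $\phi\ne0$, and $\psi$ as in \eqref{psi},
\[
\int_\mu^L\frac{\lambda^{-1/2}(\Im\phi)^2}{|\phi+\lambda|^2}\,d\lambda\le2\pi\Re\psi,\qquad
\int_\mu^L\frac{\lambda^{1/2}(\Im\phi)^2}{|\phi|^2|\phi+\lambda|^2}\,d\lambda\le\frac{2\pi\Re\psi}{|\psi|^2}.
\]
\end{lemma}
\begin{proof}
We may assume $\Im\phi>0$. Write $\phi+\mu=r_1^2e^{2i\varphi_1}$ and $\phi+L=r_2^2e^{2i\varphi_2}$, with $0<\varphi_2\le\varphi_1<\pi/2$. We use
\[
\lambda^{-1/2}\le\frac{\sqrt L}{\sqrt{(\lambda-\mu)(L-\lambda)}},\qquad
\int_\mu^L\frac{d\lambda}{(\phi+\lambda)\sqrt{(\lambda-\mu)(L-\lambda)}}=\frac{\pi e^{-i(\varphi_1+\varphi_2)}}{r_1r_2}.
\]
Since $\Im\phi/|\phi+\lambda|^2=-\Im\frac1{\phi+\lambda}$ and $\Im\phi=r_1^2\sin2\varphi_1$, the first integral is at most
\[
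\pi\sqrt L\,\frac{r_1}{r_2}\sin2\varphi_1\,\sin(\varphi_1+\varphi_2)\le2\pi\sqrt L\,\frac{r_1}{r_2}\cos(\varphi_1-\varphi_2)=2\pi\Re\psi .
\]
For the second inequality, apply the first to $1/\phi$ on $[1/L,1/\mu]$ and substitute $\lambda\mapsto1/\lambda$. This replaces $\psi$ by $1/\psi$.
\end{proof}

\begin{lemma}\label{lem:pr}
Let $\psi$ be analytic on the closed right half-plane and at infinity, with $\Re\psi>0$ there, and real on the real axis. Then
\[
\int_0^\infty\frac{\Re\psi(i\omega)}{|\psi(i\omega)|^2+\omega^2}\,d\omega\le\frac{\pi^2}4 .
\]
\end{lemma}
\begin{proof}
By the Schwarz--Pick lemma, $\psi$ does not increase hyperbolic distance to the positive axis, so $|\arg\psi(s)|\le|\arg s|$. Thus $v=s/\psi$ has $\Im v\ge0$ on the first quadrant. There the function
\[
u=\log\Big|\frac{v+i}{v-i}\Big|=\operatorname{artanh}\frac{2\Im v}{1+|v|^2}
\]
is nonnegative and superharmonic, and it vanishes on the positive axis. Put $I(\varphi)=\int_0^\infty u(re^{i\varphi})\,dr/r$ for $0\le\varphi<\pi/2$. In the variable $\log s$, this is an integral of horizontal translates of a nonnegative superharmonic function. It is therefore superharmonic, and since it depends only on $\varphi$, it is concave.

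In a thin sector around the positive axis, $u$ is smooth and $\partial_\varphi u=O(\min\{r,1/r\})$. So $I$ is finite near $0$, $I(0)=0$, and
\[
I'(0)=\int_0^\infty\frac{2v'(r)}{1+v(r)^2}\,dr=\pi .
\]
By concavity and Fatou's lemma, $\int_0^\infty u(i\omega)\,d\omega/\omega\le\pi^2/2$. Since $\operatorname{artanh}x\ge x$ for $x\ge0$, we have $u(i\omega)\ge2\omega\Re\psi/(|\psi|^2+\omega^2)$, and the claim follows.
\end{proof}

\end{document}
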